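# A short proof for Itakura-Saito approximation under covariance constraints

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Enqvist and Karlsson showed that, given a positive definite covariance sequence and a positive rational prior Ψ, there is a unique covariance matching spectral density closest to Ψ in the Itakura-Saito distance. It equals Ψ/(1+QΨ), where the trigonometric polynomial Q is the unique solution of the dual problem and lies in the interior of the dual feasible set. This note gives an elementary proof of the whole theorem, valid for scalar priors that are positive and Lipschitz continuous.**

**The dual objective is minimized over a compact set, defined by linear inequalities, on which it is smooth. One derivative along the ray through the minimizer shows that none of the inequalities is active. The existence proof thus needs no lower semicontinuity, no growth estimate for the objective, and no analysis of it on the boundary of its domain.**

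## I. Introduction

Finitely many covariances do not determine a power spectrum, and a common way to select one is to minimize a distance to a prior. For the Kullback-Leibler distance this leads to the convex optimization approach to rational covariance extension [1]. The Itakura-Saito distance was treated by Enqvist and Karlsson [2, Theorem 4.1]. Their result was extended to matrix-valued spectra and filter banks by Ferrante, Masiero and Pavon [3]. Georgiou and Lindquist [4] later gave a more direct proof, which also covers Lipschitz priors.

The form of the optimal spectrum is easy to guess from the Lagrangian. The difficulty is to show that some spectrum of this form matches the covariances. The admissible multipliers form an open and unbounded set, and the dual objective is in general finite on its boundary. The proofs in [2], [3], [4] therefore extend the objective to the closure, show that a minimum is attained there, and then exclude the boundary.

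Here we stay away from the boundary from the start. We minimize over a compact convex set of admissible multipliers that contains the origin. Shrinking the minimizer towards the origin cannot lower the objective. The resulting inequality, (9) below, shows at once that the minimizer is neither too large nor too close to the boundary, so it is a stationary point. Optimality, uniqueness and strong duality then follow from one identity.

Notation is fixed in Section II, and the theorem is stated and proved in Section III. The proof is compared with earlier ones in Section IV, the assumptions on the prior are discussed in Section V, and Section VI concludes.

## II. Background

Functions on the unit circle are regarded as $2\pi$-periodic functions of $\theta$, and for real functions we write

$$\langle a,b\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}a(\theta)b(\theta)\,d\theta .$$

As in [2], the underlying process is scalar and real. A *spectral density* is thus an even, nonnegative, integrable function, and densities that agree almost everywhere are identified. Let $\mathbf r=(r_0,\dots,r_n)$ be real and *positive*, meaning that the Toeplitz matrix $T(\mathbf r)=[r_{|j-k|}]_{j,k=0}^n$ is positive definite. Let $\mathfrak F_{\mathbf r}$ be the set of spectral densities $\Phi$ with

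$$\langle\Phi,\cos k\theta\rangle=r_k,\qquad k=0,\dots,n.$$

Let $\mathcal Q$ be the space of polynomials $Q=\sum_{k=0}^n q_k\cos k\theta$ with real coefficients, and put

$$\ell(Q)=\sum_{k=0}^n q_kr_k .$$

Then $\ell(Q)=\langle R,Q\rangle$ for every $R\in\mathfrak F_{\mathbf r}$, which is how this term is written in [2]. We do not assume that $\mathfrak F_{\mathbf r}$ is nonempty.

Positivity of $\mathbf r$ is used only through the inequality

$$\ell(P)\ge\lambda\max_\theta P(\theta)\qquad\text{for all }P\in\mathcal Q\text{ with }P\ge0, \tag{1}$$

where $(n+1)\lambda>0$ is the smallest eigenvalue of $T(\mathbf r)$. To see this, recall the Fejér-Riesz theorem: a nonnegative trigonometric polynomial of degree at most $n$ equals $|\sum_{k=0}^na_ke^{ik\theta}|^2$ for some $a\in\mathbb C^{n+1}$. Writing $P$ in this way, we get $\ell(P)=a^*T(\mathbf r)a\ge\lambda(n+1)\|a\|^2\ge\lambda P(\theta)$ by the Cauchy-Schwarz inequality.

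Finally, let $f(x)=x-1-\log x$, with $f(0)=+\infty$. This function is nonnegative and vanishes only at $x=1$. The Itakura-Saito distance is

$$D(\Phi,\Psi)=\langle f(\Phi/\Psi),1\rangle\in[0,\infty].$$

## III. The approximation problem and its dual

Given a prior $\Psi$, the primal problem is

$$\left[\begin{array}{ll}\min\limits_{\Phi}&D(\Phi,\Psi)\\ \text{s.t.}&\Phi\in\mathfrak F_{\mathbf r}\end{array}\right] \tag{2}$$

and its Lagrangian, defined for spectral densities $\Phi$ and $Q\in\mathcal Q$, is

$$L(\Phi,Q)=D(\Phi,\Psi)+\langle\Phi,Q\rangle-\ell(Q).$$

**Theorem 3.1** ([2, Theorem 4.1]; see [4] for Lipschitz priors): *Let $\mathbf r$ be positive, and let $\Psi$ be even, strictly positive and Lipschitz continuous on the unit circle. Then the dual of (2) is*

$$\left[\begin{array}{ll}\min\limits_{Q\in\mathcal Q}&J(Q)=\ell(Q)-\langle\log(1+Q\Psi),1\rangle\\ \text{s.t.}&1+Q\Psi\ge0\ \text{ for all }\theta,\end{array}\right] \tag{3}$$

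*that is, $\inf_\Phi L(\Phi,Q)$ equals $-J(Q)$ if $Q$ is feasible in (3), and $-\infty$ otherwise. Problem (3) has a unique solution $\hat Q$. It satisfies $1+\hat Q\Psi>0$ for all $\theta$, and*

$$\hat\Phi=\frac{\Psi}{1+\hat Q\Psi}$$

*is the unique solution of (2). Moreover, $D(\hat\Phi,\Psi)=-J(\hat Q)$.*

*Remark 3.1:* A rational spectral density has no poles on the circle and is therefore smooth there. Hence every positive rational prior is covered. Note also that $\hat\Phi$ is continuous and strictly positive, so it is coercive.

*Proof:* Write $u_Q=1+Q\Psi$.

**Step 1: Existence.** Consider all $Q\in\mathcal Q$ with $u_Q\ge0$ and $\ell(Q)\le1$. With $M=\max(1/\Psi)$ we have $Q+M\ge0$, so (1) gives

$$0\le Q+M\le(1+Mr_0)/\lambda . \tag{4}$$

The coefficients of these polynomials are therefore bounded, and there is a constant $C>0$ such that all of them satisfy

$$|\ell(Q)|\le C,\qquad |u_Q(\theta)-u_Q(\theta')|\le C|\theta-\theta'|. \tag{5}$$

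Choose $\varepsilon\in(0,1)$ so small that

$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{ds}{\varepsilon+C|s|}=\frac1{\pi C}\log\Big(1+\frac{\pi C}{\varepsilon}\Big)>1+C. \tag{6}$$

The set

$$K=\{Q\in\mathcal Q\mid \ell(Q)\le1,\ \ u_Q\ge\varepsilon\text{ for all }\theta\} \tag{7}$$

is compact and convex, and it contains $0$. In a neighborhood of $K$ the function $J$ is smooth, with directional derivatives

$$\delta J(Q;P)=\ell(P)-\langle\Psi/u_Q,P\rangle,\qquad P\in\mathcal Q. \tag{8}$$

Let $\hat Q$ minimize $J$ over $K$, and put $\hat u=u_{\hat Q}$. Since $t\hat Q\in K$ for $0\le t\le1$, we have $\delta J(\hat Q;\hat Q)\le0$. As $\hat Q\Psi=\hat u-1$, this reads

$$\boxed{\ \ell(\hat Q)+\langle1/\hat u,1\rangle\le1.\ } \tag{9}$$

It follows that no constraint in (7) is active. First, (9) gives $\ell(\hat Q)<1$. Second, if $\hat u(\theta_0)=\varepsilon$ for some $\theta_0$, then $\hat u(\theta_0+s)\le\varepsilon+C|s|$ by (5). Then $\langle1/\hat u,1\rangle>1+C\ge1-\ell(\hat Q)$ by (6), which contradicts (9).

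Thus $\hat Q$ is an interior point of $K$, and (8) vanishes at $\hat Q$ for every $P$. Taking $P=\cos k\theta$ shows that $\hat\Phi=\Psi/\hat u$ belongs to $\mathfrak F_{\mathbf r}$.

**Step 2: Optimality and uniqueness.** For every spectral density $\Phi$ and every $Q$ feasible in (3), the definition of $f$ gives

$$f(\Phi/\Psi)+Q\Phi-\log u_Q=f(u_Q\Phi/\Psi),$$

both sides being $+\infty$ where $u_Q\Phi=0$. Each term is bounded below by an integrable function, so we may integrate termwise to get

$$L(\Phi,Q)+J(Q)=\langle f(u_Q\Phi/\Psi),1\rangle\ge0. \tag{10}$$

If $\Phi\in\mathfrak F_{\mathbf r}$, then $L(\Phi,Q)=D(\Phi,\Psi)$, and hence

$$D(\Phi,\Psi)+J(Q)\ge0,\quad\text{with equality if and only if }u_Q\Phi=\Psi\text{ a.e.} \tag{11}$$

Equality holds for $(\hat\Phi,\hat Q)$, so $D(\hat\Phi,\Psi)=-J(\hat Q)$, and this number is finite. Setting $Q=\hat Q$ in (11) now shows that $\hat\Phi$ is the unique solution of (2). Setting $\Phi=\hat\Phi$ shows that $\hat Q$ is the unique solution of (3).

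**Step 3: Identification of the dual.** For feasible $Q$, (10) gives $\inf_\Phi L(\Phi,Q)\ge-J(Q)$. For any $Q\in\mathcal Q$ and $\eta>0$, put $v=\max(u_Q,\eta)$. Then

$$L(\Psi/v,Q)=\langle u_Q/v-1+\log v,1\rangle-\ell(Q)\le\langle\log v,1\rangle-\ell(Q).$$

Let $\eta\downarrow0$. If $Q$ is feasible, the right side tends to $-J(Q)$ by monotone convergence. Otherwise $u_Q<0$ on an arc. There $v=\eta$, while $v$ stays bounded above everywhere, so the right side tends to $-\infty$. ■

## IV. Relations to earlier proofs

### A. What is removed

The proofs in [3], [4] concern a more general problem, so a comparison of lengths would be unfair. The following steps, however, remain in the earlier approach even for scalar covariance data.

1. *Semicontinuity on the closed domain.* The proof in [2] uses that $J$ is a closed proper convex function. The corresponding facts are established in [3, Lemmas 5.1 and 5.3], and [4, Lemma 7] also works with an extended-valued function on the closure. Step 1 only minimizes a smooth function on a compact set.

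2. *Behavior of $J$ at infinity.* This is handled in [2] by directions of recession and a theorem from convex analysis, and in [3] by Lemmas 5.2 and 5.4. In [4, Lemmas 5 and 6] it is handled by weak duality and a comparison of linear and logarithmic growth. Here the linear bound (4) suffices, and no value of $J$ is estimated in Step 1.

3. *Exclusion of a boundary minimizer.* This is done by showing that a derivative of $J$ becomes infinite at the boundary, see [2] and [3, Theorem 5.2]. Here $J$ is differentiated only where $1/u_Q$ is bounded, and Step 1 involves no improper integral.

4. *Strict convexity.* Uniqueness is obtained from the Hessian in [3, Theorem 5.1]. Here both uniqueness statements are the equality case of (11).

In addition, [2], [3], [4] take the existence of a covariance matching density as known, whereas Step 1 proves it. Another route to interior solutions goes through global inverse function theorems [5]. No such theorem is used here.

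### B. What is borrowed

The individual ingredients are known. The divergence of $\int ds/|s|$ is the usual reason why solutions are interior in problems of this kind, see [1], [4], [6], and the factorization argument for (1) is classical. Solving a problem on a truncated convex set and then showing that the truncation is inactive is a standard device for variational inequalities [7], [8, Ch. I]. The closest precedent for (9) is [3, eq. (38)], where a derivative towards a fixed interior point is evaluated on the boundary and found to be $-\infty$. Identity (10) is a form of the Pythagorean relation for entropy distances [9], [10], and direct verification of formally obtained multipliers is discussed in [11].

The contribution of this note is the choice of the set (7), together with the observation that the single inequality (9) makes both of its constraints inactive.

## V. Assumptions on the prior

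Theorem 3.1 remains true if the even Lipschitz prior $\Psi\ge0$ has finitely many zeros on the circle, although $\hat\Phi$ then inherits these zeros. Only the bound (4) needs a replacement. Suppose that $u_{Q_j}\ge0$, $\ell(Q_j)\le1$ and $\|Q_j\|\to\infty$. A subsequence of $Q_j/\|Q_j\|$ converges to some nonzero $P\in\mathcal Q$ with $P\Psi\ge0$ and $\ell(P)\le0$. By continuity $P\ge0$, which contradicts (1). Hence (5) still holds, and the rest of the proof is unchanged, with $\Phi/\Psi$ defined almost everywhere. In particular, every nonzero rational spectral density can be used as a prior.

On the other hand, the Lipschitz condition cannot be relaxed to a Hölder condition. Let $n=0$ and $1/\Psi=1+|\theta|^\alpha$ on $[-\pi,\pi]$, where $0<\alpha<1$. Then $u_Q>0$ means that $c=1+q_0>0$, and

$$\langle\Psi/u_Q,1\rangle=\frac1\pi\int_0^\pi\frac{d\theta}{c+\theta^\alpha}<\frac{\pi^{-\alpha}}{1-\alpha}.$$

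No larger $r_0$ can be matched by a density of the required form. Failures of this kind are well known for the Burg entropy [6]. Every proof must therefore use some regularity of the prior, and here it enters only through (5).

## VI. Conclusions

We have given a self-contained proof of the Enqvist-Karlsson theorem, including the form of the dual, interiority of its solution, uniqueness in both problems, and strong duality. Existence rests on a linear bound from the Toeplitz matrix, one explicit integral, and the first order condition along a ray. The remaining statements follow from $\log x\le x-1$ and one monotone limit.
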